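# SOLVABILITY OF CONVEX OPTIMIZATION PROBLEMS ON A CLOSED SET THAT NEED NOT BE CONVEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonempty closed proper subset of a real Banach space $X$. For convex $A$, Zheng proved that $*$-continuity of $A$ is equivalent to the weak well-posedness of all problems $\inf_{x\in A}f(x)$ with $f$ continuous, convex and $\inf_Af>\inf_Xf$. We remove the convexity of $A$ and show that the existence of solutions already suffices. All these problems are solvable if and only if they are all weakly well-posed, if and only if $A$ satisfies three geometric conditions: $A$ is boundedly weakly compact; every sequence in $A$ tending to infinity has, after normalization, a weakly convergent subsequence; and $A-\mathbb R_+v$ is dense in $X$ for every such weak limit $v$. It is enough to test distance functions of convex sets. We deduce that $A$ is proximinal for every equivalent norm exactly when it is boundedly weakly compact, and we determine when $A-B$ is closed for every closed convex set $B$.

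**Keywords.** $*$-continuity; Nonconvex constraint set; Asymptotic direction; Well-posed solvability.

## 1. INTRODUCTION

Continuous convex sets go back to Gale and Klee [1]. A closed convex set $A$ in a Banach space $X$ is *continuous* when its support functional $\sigma_A(x^*):=\sup_{a\in A}\langle x^*,a\rangle$ is continuous on $X^*\setminus\{0\}$ as an extended real function. The notion is tied to three separation properties.

- $A$ has the *strict separation property* if each nonempty closed convex set $B$ disjoint from $A$ admits $x^*\in X^*$ with $\inf_Ax^*>\sup_Bx^*$.
- $A$ has the *attainable strict separation property* if $x^*$ can moreover be chosen to attain both bounds.
- $A$ has the *attainable separation property* if each closed convex set $B$ whose interior is nonempty and misses $A$ admits $x^*\ne0$ with $\min_Ax^*\ge\max_Bx^*$, both bounds being attained.

The next theorem is due to Ernst, Théra and Zălinescu [2] and Ernst and Théra [3].

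**Theorem 1.1.** *In a reflexive Banach space, the unbounded closed convex sets with the strict separation property are exactly the continuous ones with nonempty interior.*

Zheng studied the two attainable properties in [4], and the problem

$$\mathscr P_A(f)\qquad\qquad\text{minimize } f(x)\quad\text{subject to } x\in A$$

in [5]. We call $\mathscr P_A(f)$ *solvable* if it has a solution, and *weakly well-posed* if every minimizing sequence has a subsequence converging weakly to a solution. Put

$$\mathfrak C(X|A):=\{f:X\to\mathbb R:\ f\text{ is continuous and convex},\ \inf\nolimits_Af>\inf\nolimits_Xf\}.$$

The inequality says that the constraint is active. Some restriction of this kind is needed, since every sequence in $A$ is minimizing for a constant function.

To dispense with reflexivity, Zheng [6] called a closed convex set $A$ *$*$-continuous* if $\mathscr P_A(u^*)$ is weakly well-posed for each nonzero $u^*\in X^*$ bounded below on $A$. He obtained the following results [6, Theorems 3.3–3.5].

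**Theorem 1.2.** *Let $A$ be a closed convex subset of a Banach space $X$.*

*(a) $A$ is $*$-continuous if and only if $\mathscr P_A(f)$ is weakly well-posed for all $f\in\mathfrak C(X|A)$.*

*(b) If $A$ is $*$-continuous, it has the attainable separation property.*

*(c) If $A$ is $*$-continuous and $\operatorname{int}(A)\neq\emptyset$, it has the attainable strict separation property, and $\mathscr P_A(f)$ is weakly well-posed for every lower semicontinuous convex $f:X\to\mathbb R\cup\{+\infty\}$ with $\inf_Xf<\inf_Af<+\infty$.*

These results rest on separating $A$ from a convex set, which reduces a convex objective to a linear one. For nonconvex $A$ this reduction fails, already in the plane (Example 3.1). James-type criteria based on linear objectives, such as that of Pérez-Aros and Thibault [7], give no information on $A$ when its closed convex hull is $X$.

In this paper we determine all nonempty closed sets $A\ne X$, convex or not, on which the well-posedness in Theorem 1.2(a) holds. Our main result, Theorem 3.3, describes them by three geometric conditions. It also shows that well-posedness follows from a formally much weaker hypothesis: each closed convex set at positive distance from $A$ has a nearest point in $A$. Theorem 3.4 extends Theorem 1.1 and the well-posedness part of Theorem 1.2(c) to nonconvex sets in arbitrary Banach spaces. For convex $A\neq X$, we obtain the converse of Theorem 1.2(b), and we find that the hypothesis of Theorem 1.2(c) can hold only in a reflexive space.

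The sufficiency of our conditions follows from the usual recession argument for noncoercive problems; see [8, 9], and see [10] for related asymptotic compactness conditions on nonconvex sets. The new part is their necessity (Theorems 3.1 and 3.2). There a convex set has to be built inside the complement of $A$, about whose shape nothing is known. The choice of weights in Theorem 3.1 adapts the iteration of Simons [11], which originates in James' work on weak compactness [12].

## 2. PRELIMINARIES

From now on, $X$ is a real Banach space with closed unit ball $B_X$, and **$A$ is a nonempty norm-closed subset of $X$ with $A\ne X$**. We write $d_C(x)=d(x,C)$ for the distance from $x$ to a set $C$, and $d(A,C):=\inf_{a\in A}d_C(a)$. Weak convergence is denoted by $\rightharpoonup$, and $[0,y]$ is the segment from $0$ to $y$. A function is *quasiconvex* if its sublevel sets are convex. A lower semicontinuous quasiconvex function is weakly lower semicontinuous. The Eberlein–Šmulian theorem is used without further mention.

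We need the following criterion of Kadec and Pełczyński; see [13, Theorem 1.5.6].

**Lemma 2.1.** *Let $S\subset X$ be bounded with $d(0,S)>0$. If the weak closure of $S$ contains $0$ or is not weakly compact, then $S$ contains a basic sequence.*

**Lemma 2.2.** *Let $\{x_n\}$ be a basic sequence and $E_N:=\overline{\operatorname{span}}\{x_n:n\ge N\}$. There exists $c>0$ such that $\lim_Nd(x,E_N)\ge c\|x\|$ for all $x\in X$.*

*Proof.* Let $\kappa$ be the basis constant, and let $s>\lim_Nd(x,E_N)=\sup_Nd(x,E_N)$. Choose $N$ and $y\in\operatorname{span}\{x_1,\dots,x_{N-1}\}$ with $\|x-y\|<s$, and then $y'\in E_N$ with $\|x-y'\|<s$. We have $\|y\|\le\kappa\|y-y'\|<2\kappa s$, so $\|x\|<(2\kappa+1)s$. Take $c=1/(2\kappa+1)$. □

Define the set of *asymptotic directions* of $A$ by

$$\mathcal D(A):=\{v\in X:\ a_n/\|a_n\|\rightharpoonup v\text{ for some }\{a_n\}\subset A\text{ with }\|a_n\|\to\infty\},$$

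and consider the following conditions.

**(A1)** $A$ is boundedly weakly compact, that is, $A\cap RB_X$ is weakly compact for every $R>0$.

**(A2)** If $\{a_n\}\subset A$ and $\|a_n\|\to\infty$, then $\{a_n/\|a_n\|\}$ has a weakly convergent subsequence.

**(A3)** $A-\mathbb R_+v$ is norm dense in $X$ for every $v\in\mathcal D(A)$.

We use the recession argument in the following form.

**Proposition 2.1.** *Assume (A1) and (A2). Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and quasiconvex, with $\lambda:=\inf_Af$ finite. Suppose that*

$$\{x:f(x)<\lambda\}\cap(A-\mathbb R_+v)\neq\emptyset\quad\forall v\in\mathcal D(A).\tag{2.1}$$

*Then $\mathscr P_A(f)$ is solvable. If $f$ is convex, then $\mathscr P_A(f)$ is weakly well-posed, and there exist $\alpha,\gamma>0$ such that*

$$f(a)\ge\alpha\|a\|-\gamma\quad\forall a\in A.\tag{2.2}$$

*Proof.* Consider any $\{a_n\}\subset A$ with $\|a_n\|\to\infty$. After passing to a subsequence, $a_n/\|a_n\|\rightharpoonup v\in\mathcal D(A)$. By (2.1), there are $x\in X$ and $t\ge0$ with $f(x)<\lambda$ and $x+tv\in A$. With $t_n:=t/\|a_n\|\to0$,

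$$(1-t_n)x+t_na_n\rightharpoonup x+tv\in A.\tag{2.3}$$

Now let $\{a_n\}$ be a minimizing sequence. If it has a bounded subsequence, then (A1) and weak lower semicontinuity give a subsequence converging weakly to a solution. Otherwise (2.3) yields

$$f(x+tv)\le\liminf_n\max\{f(x),f(a_n)\}=\lambda,$$

so $x+tv$ is a solution.

Suppose that $f$ is convex and (2.2) fails for all $\alpha,\gamma>0$. Choose $a_n\in A$ with $\lambda\le f(a_n)<\|a_n\|/n-n$. Then $\|a_n\|\to\infty$, and (2.3) gives

$$\lambda\le f(x+tv)\le\liminf_n\big((1-t_n)f(x)+t_nf(a_n)\big)\le f(x)<\lambda.$$

This contradiction proves (2.2). All minimizing sequences are therefore bounded, and $\mathscr P_A(f)$ is weakly well-posed. □

**Definition 2.1.** The set $A$ is *asymptotically $*$-continuous* if it satisfies (A1), (A2) and (A3).

**Remark 2.1.** Condition (A3) says that every half-line whose direction is asymptotic for $A$ lies at distance zero from $A$. Since $A$ is closed and proper, it implies $0\notin\mathcal D(A)$. In a reflexive space, (A2) is automatic, and in finite dimensions only (A3) remains. Translating $A$ changes neither $\mathcal D(A)$ nor the three conditions, because

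$$\left\|\frac{a-x_0}{\|a-x_0\|}-\frac a{\|a\|}\right\|\le\frac{2\|x_0\|}{\|a\|}\qquad(a\ne0,\ a\neq x_0).$$

## 3. MAIN RESULTS

We first show that, if $A$ is not asymptotically $*$-continuous, some nonempty closed convex set $C$ satisfies

$$d_C(a)>d(A,C)>0\quad\forall a\in A.\tag{3.1}$$

**Theorem 3.1.** *If $A$ fails (A1), then (3.1) holds for some nonempty bounded closed convex set $C$ which is symmetric about a point.*

*Proof.* Take a set $S=A\cap R_0B_X$ which is not weakly compact. If $S$ is not weakly closed, choose $x_0\notin S$ in its weak closure. Then $\|x_0\|\le R_0$, so $x_0\notin A$. If $S$ is weakly closed, choose any $x_0\notin A$. In both cases Lemma 2.1 applies to $S-x_0$. After a translation, we may thus assume that $0\notin A$ and that $A$ contains a basic sequence $\{x_n\}$ with $\|x_n\|\le R$ for all $n$.

By Lemma 2.2, there is $\varepsilon>0$ such that

$$\|a\|\ge\lim_Nd(a,E_N)\ge4\varepsilon\quad\forall a\in A.\tag{3.2}$$

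Put $\eta:=\varepsilon/(2R)$ and $\varphi:=\max\{d_A,\varepsilon\}$. Let $c_{00}$ be the space of finitely supported real sequences. For $u\in c_{00}$ and a real sequence $\beta=(\beta_n)$ with all $\beta_n\ge\varepsilon$, define

$$Tu:=\sum_nu_nx_n,\qquad |u|_\beta:=\sum_n\beta_n|u_n|,\qquad m(\beta):=\inf_{u\in c_{00}}\big(\varphi(Tu)+|u|_\beta\big).$$

The function $m$ is concave and nondecreasing for the coordinatewise order, and $m(t\beta)\le t\,m(\beta)$ for $t\ge1$. Since $x_n\in A$, testing with the unit vectors gives

$$\varepsilon\le m(\beta)\le\varepsilon+\inf_n\beta_n.\tag{3.3}$$

*Step 1: choice of the weights.* Let $\beta^0:=(\varepsilon,\varepsilon,\dots)$, and let $\chi_N$ be the sequence equal to $1$ on $\{1,\dots,N\}$ and to $0$ elsewhere. The numbers

$$\mu_N:=\inf\{\varphi(Tu)+|u|_{\beta^0}:\ u\in c_{00},\ u_n=0\text{ for }n\le N\}\qquad(N\ge0)$$

are nondecreasing and at most $2\varepsilon$. Deleting finitely many initial terms of $\{x_n\}$, which does not affect (3.2), we may assume that $\mu_N\le\mu_0+\eta$ for all $N$. Hence

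$$m(\beta^0+\chi_N)\le\mu_N\le m(\beta^0)+\eta\quad\forall N.\tag{3.4}$$

Let $N_0=0$. Given $\beta^{k-1}$ and $N_{k-1}$, put $s_k:=\sup_Nm(\beta^{k-1}+2^{1-k}\chi_N)$, which is finite by (3.3). By monotonicity we can choose $N_k>N_{k-1}$ with

$$m(\beta^{k-1}+2^{1-k}\chi_{N_k})\ge s_k-4^{-k}\eta.$$

Set $\beta^k:=\beta^{k-1}+2^{-k}\chi_{N_k}$. Finally, let

$$\beta:=\beta^0+\sum_{k\ge1}2^{-k}\chi_{N_k}.$$

For $j\ge k$ we have $\beta^j\le\beta^{k-1}+2^{1-k}\chi_{N_j}$ and $\beta\le(1+2^{-j}/\varepsilon)\beta^j$. Thus $m(\beta)\le(1+2^{-j}/\varepsilon)s_k$, and letting $j\to\infty$ gives $m(\beta)\le s_k$. As $\beta^k$ is the midpoint of $\beta^{k-1}$ and $\beta^{k-1}+2^{1-k}\chi_{N_k}$, concavity yields

$$2m(\beta^k)\ge m(\beta^{k-1})+m(\beta)-4^{-k}\eta.$$

In terms of $D_k:=2^k(m(\beta)-m(\beta^k))$, this reads $D_k\le D_{k-1}+2^{-k-1}\eta$. By (3.4), $D_0\le s_1-m(\beta^0)\le\eta$. Hence $D_k\le2\eta$ for all $k$. Since $\beta\ge\beta^k+2^{-k}\chi_{N_k}$, every $u\in c_{00}$ satisfies

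$$\varphi(Tu)+|u|_\beta\ \ge\ m(\beta^k)+2^{-k}\sum_{n\le N_k}|u_n|\ \ge\ m(\beta)+2^{-k}\Big(\sum_{n\le N_k}|u_n|-2\eta\Big).$$

Consequently, for every minimizing sequence $\{u^j\}$ of the infimum defining $m(\beta)$,

$$\limsup_jd(Tu^j,E_{N_k+1})\le R\limsup_j\sum_{n\le N_k}|u^j_n|\le2\eta R=\varepsilon\quad\forall k.\tag{3.5}$$

*Step 2: the set $C$.* Fix a minimizing sequence $\{w^j\}$ for $m(\beta)$ such that the limits $r:=\lim_j\varphi(Tw^j)$ and $b:=\lim_j|w^j|_\beta$ exist. Then $r\ge\varepsilon$. Since $\beta_n\to\varepsilon$, (3.3) gives $r+b=m(\beta)\le2\varepsilon$. Note also that $\|Tu\|\le(R/\varepsilon)|u|_\beta$. If $b=0$, then $Tw^j\to0$ and $r=\varphi(0)\ge4\varepsilon$, which is impossible. So $b>0$, and

$$C:=\operatorname{cl}\{Tu:\ u\in c_{00},\ |u|_\beta<b\}$$

is nonempty, bounded, closed, convex and symmetric about $0$.

If $|u|_\beta<b$, then $\varphi(Tu)\ge r+b-|u|_\beta>r\ge\varepsilon$, and so

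$$d_A(Tu)=\varphi(Tu)>r.\tag{3.6}$$

Thus $d(A,C)\ge r$. On the other hand, $\{Tw^j\}$ is bounded, and for each $\theta\in(0,1)$ we have $\theta Tw^j\in C$ for large $j$. Hence $d_C(Tw^j)\to0$. As $d_A\le\varphi$, it follows that $d(A,C)=r$.

Suppose that $d_C(a)=r$ for some $a\in A$. Choose $u^j$ with $|u^j|_\beta<b$ and $\|a-Tu^j\|\to r$. By (3.6), $\varphi(Tu^j)\le\|a-Tu^j\|$, so $\{u^j\}$ is minimizing for $m(\beta)$. Then (3.5) gives $d(a,E_{N_k+1})\le r+\varepsilon\le3\varepsilon$ for all $k$, contrary to (3.2). This proves (3.1). □

**Theorem 3.2.** *If $A$ satisfies (A1) but fails (A2) or (A3), then (3.1) holds for some nonempty closed convex set $C$.*

*Proof.* After a translation, $0\notin A$ and one of the following holds:

(a) $A$ contains a basic sequence $\{a_n\}$;

(b) there is $\{a_n\}\subset A$ with $a_n/\|a_n\|\rightharpoonup v\neq0$ and $d(A,\mathbb R_+v)>0$.

Indeed, if (A2) fails or $0\in\mathcal D(A)$, move any point of $X\setminus A$ to the origin and apply Lemma 2.1 to $\{a/\|a\|:a\in A\}$. This gives (a). Otherwise (A3) fails for some $v\ne0$, and moving a point of $X\setminus\operatorname{cl}(A-\mathbb R_+v)$ to the origin gives (b).

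Let $K_N$ be the closed convex cone generated by $\{a_n:n\ge N\}$, and put

$$q(x):=\lim_Nd(x,K_N)=\sup_Nd(x,K_N).$$

The function $q$ is $1$-Lipschitz and $q(0)=0$. In case (a), Lemma 2.2 provides $c>0$ with $q(x)\ge c\|x\|$ for all $x$.

In case (b), we have $q(x)=d(x,\mathbb R_+v)$. The inequality $\le$ holds because each $K_N$ is weakly closed and so contains $v$. For the reverse inequality, choose $t_N\ge0$ and $w_N\in\operatorname{conv}\{a_n/\|a_n\|:n\ge N\}$ with $\|x-t_Nw_N\|\to q(x)$. Then $w_N\rightharpoonup v\ne0$ and $\{t_Nw_N\}$ is bounded, so $\{t_N\}$ is bounded. Along a subsequence $t_Nw_N\rightharpoonup tv$ for some $t\geq0$, whence $q(x)\ge\|x-tv\|$.

For a norm-compact convex set $P$ containing $0$, define

$$\Gamma(P):=\inf\{q(a-p):a\in A,\ p\in P\}.$$

In both cases $\Gamma(\{0\})>0$. Fix $r$ with $0<r<\Gamma(\{0\})$.

*Claim 1. If $\Gamma(P)>s$ and $R>0$, then for all sufficiently large $N$,*

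$$d(a,P+K_N)>s\quad\forall a\in A\cap RB_X.$$

By (A1), the sets $\{x\in(A\cap RB_X)-P:\ d(x,K_N)\le s\}$ are weakly compact. They decrease, and their intersection is empty since $\Gamma(P)>s$. Hence they are eventually empty. The claim follows because $d(a,P+K_N)=\min_{p\in P}d(a-p,K_N)$.

*Claim 2. If $\Gamma(P)>r$, $M\in\mathbb N$ and $\delta>0$, there is a compact convex set $P'$ such that*

$$P\subset P'\subset P+K_M,\qquad\Gamma(P')>r,\qquad d(A,P')<r+\delta.$$

The function $t\mapsto\Gamma(P+[0,ta_M])$ is Lipschitz on $[0,1]$. It exceeds $r$ at $t=0$ and vanishes at $t=1$. So for some $t$, the set $Q:=P+[0,ta_M]$ satisfies $r<\Gamma(Q)<r+\delta$. Pick $a\in A$ and $p\in Q$ with $q(a-p)<r+\delta$.

In case (b), choose $\tau\ge0$ with $\|a-p-\tau v\|<r+\delta$, and let $P':=Q+[0,\tau v]$. Since $q(x-\theta v)\ge q(x)$ for all $x\in X$ and $\theta\ge0$, we have $\Gamma(P')=\Gamma(Q)>r$. Thus $P'$ has the required properties.

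In case (a), choose for each $N$ a point $y_N\in K_N$ with $\|a-p-y_N\|<r+\delta$. The sets $Q_N:=Q+[0,y_N]$ lie in a common ball $LB_X$. Fix $s\in(r,\Gamma(Q))$ and put $R:=L+s/c$. Take $N\ge M$ as in Claim 1 for $Q$, $s$ and $R$. Let $a'\in A$ and $p'\in Q_N$. If $\|a'\|>R$, then $q(a'-p')\ge c(R-L)=s$. If $\|a'\|\le R$, then the inclusion $p'+K_N\subset Q+K_N$ gives

$$q(a'-p')\ge d(a',p'+K_N)\ge d(a',Q+K_N)>s.$$

Hence $\Gamma(Q_N)\ge s>r$, and $P':=Q_N$ proves Claim 2.

Start with $P_1:=\{0\}$ and $M_0:=0$. Given $P_k$ with $\Gamma(P_k)>r$, use Claim 1 to find $M_k>M_{k-1}$ such that

$$d(a,P_k+K_{M_k})>r\quad\forall a\in A\cap kB_X.\tag{3.7}$$

Then let $P_{k+1}$ be given by Claim 2 for $P=P_k$, $M=M_k$ and $\delta=1/k$. The sets $P_k$ increase, while the sets $P_k+K_{M_k}$ decrease. Therefore $C:=\operatorname{cl}\bigcup_kP_k$ is closed, convex and contained in $\operatorname{cl}(P_k+K_{M_k})$ for every $k$. By (3.7), $d_C(a)>r$ for all $a\in A$. Since $d(A,P_{k+1})<r+1/k$, we have $d(A,C)=r$, and (3.1) follows. □

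We now come to the main theorem.

**Theorem 3.3.** *Let $A$ be a nonempty closed proper subset of a Banach space $X$. The following are equivalent.*

*(i) $A$ is asymptotically $*$-continuous.*

*(ii) $\mathscr P_A(f)$ is weakly well-posed for every $f\in\mathfrak C(X|A)$.*

*(iii) $\mathscr P_A(f)$ is solvable for every continuous quasiconvex $f:X\to\mathbb R$ with $\inf_Af>\inf_Xf$.*

*(iv) $\mathscr P_A(f)$ is solvable for every $f\in\mathfrak C(X|A)$.*

*(v) $A-B$ is closed for every closed convex set $B$ with nonempty interior.*

*(vi) $\mathscr P_A(d_C)$ is solvable for every nonempty closed convex set $C$ with $d(A,C)>0$.*

*When these conditions hold, every $f\in\mathfrak C(X|A)$ satisfies a growth estimate of the form (2.2).*

*Proof.* Assume (i), and let $f$ be as in (iii). The set $\{x:f(x)<\inf_Af\}$ is nonempty and open, so (A3) implies (2.1). Proposition 2.1 now gives (ii), (iii) and the growth estimate. Each of (ii) and (iii) clearly implies (iv).

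(iv)⇒(v). Let $z\notin A-B$. Replacing $B$ by $z+B$, we may assume that $z=0$, that is, $A\cap B=\emptyset$. Take $b_0\in\operatorname{int}(B)$, and let $f(x)$ be the value at $x-b_0$ of the Minkowski functional of $B-b_0$. Then $f$ is convex and Lipschitz, $f(b_0)=0$, $f\le1$ on $B$, and $f>1$ on $A$. Hence $f\in\mathfrak C(X|A)$, and (iv) gives $\inf_Af>1$. It follows that $d(A,B)>0$, so $0\notin\operatorname{cl}(A-B)$.

(v)⇒(vi). Let $r:=d(A,C)>0$ and $B:=\{x:d_C(x)\le r\}$. This set is closed and convex and contains $C+rB_X$. Thus $\operatorname{int}(B)\ne\emptyset$ and $d(A,B)=0$. By (v), $A\cap B\ne\emptyset$, and any point of $A\cap B$ solves $\mathscr P_A(d_C)$.

(vi)⇒(i). This follows from Theorems 3.1 and 3.2. □

Objectives that are only lower semicontinuous are handled by replacing density in (A3) with equality.

**Theorem 3.4.** *Let $A$ be a nonempty closed proper subset of a Banach space $X$. The following are equivalent.*

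*(i) $A$ satisfies (A1) and (A2), and $A-\mathbb R_+v=X$ for every $v\in\mathcal D(A)$.*

*(ii) $\mathscr P_A(f)$ is solvable for every lower semicontinuous quasiconvex $f:X\to\mathbb R\cup\{+\infty\}$ with $\inf_Xf<\inf_Af<+\infty$.*

*(iii) $d(A,B)>0$ for every nonempty closed convex set $B$ disjoint from $A$.*

*(iv) $A-B$ is closed for every closed convex set $B$.*

*When these conditions hold, the problems in (ii) with convex $f$ are weakly well-posed, and either $A$ is weakly compact or $X$ is reflexive.*

*Proof.* Under (i), every $f$ as in (ii) satisfies (2.1). Proposition 2.1 therefore gives (ii) and the well-posedness assertion.

(ii)⇒(iii). Suppose that $A\cap B=\emptyset$ and $d(A,B)=0$. Define $f=-1$ on $B$ and $f=d_B$ off $B$. All sublevel sets of $f$ are closed and convex, and $\inf_Af=0>\inf_Xf$. Since $f>0$ on $A$, this contradicts (ii).

(iii)⇒(iv). If $B\neq\emptyset$ and $z\notin A-B$, then $d(z,A-B)=d(A,z+B)>0$.

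(iv)⇒(i). Theorem 3.3 gives (A1)–(A3), and each set $A-\mathbb R_+v$ is closed by (iv).

Finally, assume (i). If $A$ is bounded, it is weakly compact by (A1). Otherwise (A2) provides $v\in\mathcal D(A)$, and $X$ is the union of the weakly compact sets $(A\cap kB_X)-[0,kv]$, $k\in\mathbb N$. By the Baire theorem one of them contains a ball, so $X$ is reflexive. □

A set is *proximinal* if every point of $X$ has a nearest point in it. The next corollary is known for linear subspaces; see Kaufman [14] for a finer result on subspaces of separable spaces. Here no convexity or weak closedness is assumed.

**Corollary 3.1.** *A nonempty closed proper subset $A$ of a Banach space is proximinal for every equivalent norm if and only if it is boundedly weakly compact.*

*Proof.* Sufficiency follows from the weak lower semicontinuity of equivalent norms. If (A1) fails, take $C$ from Theorem 3.1, with center $x_0$, and put $B:=\{x:d_C(x)\le d(A,C)\}$. Then $B-x_0$ is the closed unit ball of an equivalent norm $|\cdot|$. Since $A\cap B=\emptyset$ and $d(A,B)=0$, the infimum $\inf_{a\in A}|a-x_0|$ equals $1$ and is not attained. □

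The next two corollaries specialize to convex sets and connect our results with Theorems 1.1 and 1.2. Related convex results appear in [2, 3, 4, 5].

**Corollary 3.2.** *For a nonempty closed convex proper subset $A$ of a Banach space, the following are equivalent.*

*(i) $A$ is $*$-continuous.*

*(ii) $A$ is asymptotically $*$-continuous.*

*(iii) $A$ has the attainable separation property.*

*Proof.* The implication (ii)⇒(i) follows from Theorem 3.3, and (i)⇒(iii) is Theorem 1.2(b).

Assume that (iii) holds and (ii) fails. Take $C$ satisfying (3.1), put $r:=d(A,C)$, and choose $a_n\in A$ with $d_C(a_n)\to r$. Separating $C-A$ from the open ball of radius $r$ about $0$, we get $z^*$ with $\|z^*\|=1$ and $\sigma_A(z^*)+r\le\inf_Cz^*$. Hence

$$0\le e_n:=\sigma_A(z^*)-\langle z^*,a_n\rangle\le d_C(a_n)-r\to0.$$

The function $h:=d_A+\max\{d_C-r,0\}$ is convex, $2$-Lipschitz and everywhere positive, and $h(a_n)\to0$. Set

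$$g(x):=\sigma_A(z^*)-\langle z^*,x\rangle+h(x)^2,\qquad B:=\{x:g(x)\le0\}.$$

Then $B$ is closed, convex and disjoint from $A$. Fix $w$ with $\langle z^*,w\rangle=1$, and put $t_n:=2e_n+h(a_n)$ and $b_n:=a_n+t_nw$. We have $0<t_n\to0$ and, for large $n$,

$$g(b_n)\le-t_n/2+(1+2\|w\|)^2t_n^2<0.$$

Thus $b_n\in\operatorname{int}(B)$ for large $n$.

By (iii), there are $x^*\ne0$ and $b\in B$ with $\langle x^*,b\rangle=\max_Bx^*\le\inf_Ax^*$. As $\|b_n-a_n\|\to0$, the midpoints $y_n:=(b+b_n)/2$ satisfy $\langle x^*,y_n\rangle\to\langle x^*,b\rangle$. By the convexity of $h$,

$$g(y_n)\le\frac{g(b)+g(b_n)}2-\frac{(h(b)-h(b_n))^2}4,$$

so $\limsup_ng(y_n)\le-h(b)^2/4<0$. Since $\{h(y_n)\}$ is bounded, $g$ is Lipschitz on the balls $y_n+B_X$ with a common constant. Hence there is $\delta>0$ with $y_n+\delta B_X\subset B$ for all large $n$. This gives $\langle x^*,y_n\rangle+\delta\|x^*\|\le\langle x^*,b\rangle$, a contradiction. □

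**Corollary 3.3.** *For a nonempty closed convex proper subset $A$ of a Banach space $X$, the following are equivalent.*

*(i) $A$ has the attainable strict separation property.*

*(ii) $A$ has the strict separation property.*

*(iii) $\mathscr P_A(f)$ is solvable for every lower semicontinuous convex $f:X\to\mathbb R\cup\{+\infty\}$ with $\inf_Xf<\inf_Af<+\infty$.*

*(iv) Either $A$ is weakly compact, or $X$ is reflexive and $A$ is $*$-continuous with nonempty interior.*

*Proof.* The implication (i)⇒(ii) is trivial, and (ii)⇒(iii) follows from Theorem 3.4.

Assume (iii). By Theorem 3.3 and Corollary 3.2, $A$ satisfies (A1)–(A3) and is $*$-continuous. If $A$ is bounded, it is weakly compact. Otherwise assume, after a translation, that $0\in A$, and take $v\in\mathcal D(A)$. Then $v\ne0$, and $A+\mathbb R_+v\subset A$ because $A$ is closed and convex.

Suppose that some $x_0$ lies outside the convex set $A+\mathbb Rv$. Then $x_0$ and $v$ are linearly independent, and $sx_0+tv\in A$ forces $s<1$. Define $f(sx_0+tv):=e^{-t}-s$, and $f:=+\infty$ off $\operatorname{span}\{x_0,v\}$. We have $\inf_Xf=-\infty$ and $-1\le\inf_Af\le1$. As $f$ strictly decreases along $v$ on its domain, $\mathscr P_A(f)$ has no solution, contrary to (iii). Therefore $X=A+\mathbb Rv=\bigcup_{k\in\mathbb N}(A-kv)$. The Baire theorem gives $\operatorname{int}(A)\ne\emptyset$, and then (A1) shows that $X$ is reflexive. This proves (iv).

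Assume (iv). In the second alternative, (i) follows from Theorem 1.2(c). In the first, let $B$ be a nonempty closed convex set disjoint from $A$. Then $A-B$ is closed and convex and omits $0$. By the Bishop–Phelps theorem [15], a closed convex subset of a Banach space is the intersection of its supporting closed half-spaces. Hence some $x^*$ attains a positive minimum on $A-B$, which gives (i). □

Finally, we identify the spaces in which Theorem 3.3 has unbounded instances. A Banach space is *weakly compactly generated* if it is the closed linear span of a weakly compact set. All separable spaces and all reflexive spaces are of this kind.

**Proposition 3.1.** *A Banach space $X\ne\{0\}$ has an unbounded, asymptotically $*$-continuous closed proper subset if and only if it is weakly compactly generated. In that case the subset can be chosen disconnected.*

*Proof.* Let $A$ be such a set, and take $v\in\mathcal D(A)$. The set

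$$\{0,v\}\cup\bigcup_{k\ge1}k^{-2}(A\cap kB_X)$$

is weakly compact by (A1), and its linear span is dense by (A3).

Conversely, if $X$ is weakly compactly generated, Krein's theorem provides an absolutely convex weakly compact set $W\subset\frac12B_X$ with dense span. Fix $v$ with $\|v\|=1$, and put

$$A:=\bigcup_{n\ge1}(n^3v+nW).$$

The norms of the points of the $n$th piece lie in $[n^3-n/2,\,n^3+n/2]$. So $A$ is closed, unbounded and disconnected, omits $0$, and satisfies (A1). Moreover, $a/\|a\|\to v$ in norm as $\|a\|\to\infty$ in $A$. This gives (A2) and $\mathcal D(A)=\{v\}$. Since $A-\mathbb R_+v\supset\bigcup_nnW=\operatorname{span}(W)$, (A3) holds as well. □

**Example 3.1.** Consider the mixed-integer constraint sets

$$A_1:=\{(s,t)\in\mathbb R\times\mathbb Z:\ t\ge s^2\},\qquad A_2:=\{(s,t)\in\mathbb Z\times\mathbb R:\ t\ge s^2\}$$

in the Euclidean plane. On either set, a nonzero linear functional that is bounded below has compact sublevel sets, so the corresponding linear problem is well-posed. Both sets have the single asymptotic direction $v=(0,1)$.

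Since $A_1-\mathbb R_+v=\mathbb R^2$, the set $A_1$ has all the properties in Theorems 3.3 and 3.4. In contrast, $A_2-\mathbb R_+v=\mathbb Z\times\mathbb R$ is not dense, so some problem $\mathscr P_{A_2}(d_C)$ with $C$ closed and convex and $d(A_2,C)>0$ has no solution. Thus, without convexity of $A$, the distance functions in Theorem 3.3(vi) cannot be replaced by linear functionals.

None of the conditions (A1)–(A3) follows from the other two. The unit sphere of $\ell_2$ fails only (A1). The set $\{ne_n:n\in\mathbb N\}\subset\ell_1$, where $\{e_n\}$ is the unit vector basis, fails only (A2). The set $A_2$ fails only (A3).
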